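\documentclass[a4paper,english,notitlepage,longbibliography]{revtex4-1}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\DeclareMathOperator{\atanh}{atanh}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\eps}{\varepsilon}
\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\av}[1]{\langle #1\rangle}

\begin{document}
\title{Density consistency to every order in the inverse dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Density Consistency (DC) approximates a binary Markov random field by a
Gaussian distribution fitted to one factor at a time. It is exact on trees,
and it matches the large-$d$ series for the critical temperature of the
hypercubic Ising model through order $d^{-4}$. We extend it to overlapping
regions and prove that the resulting schemes reach every order in $1/d$.
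When the regions are the boxes whose side lengths add up to $h$, the relative
error on the critical point is
$4\Theta_{h+1}(2d)^{-2h-2}/(h+1)!+O(d^{-2h-3})$, where $\Theta_t$ counts
triples of internally disjoint shortest paths across the $t$-dimensional
cube. The original scheme is the case $h=1$, and it gains an order because
$\Theta_2=0$. Connected regions of only four spins are exact through order
$d^{-6}$. All errors are measured against the true model rather than a formal
series, and the correlations and inverse susceptibility are controlled
uniformly up to the transition. Exactness on trees extends to models of
treewidth two with arbitrary fields.
\end{abstract}
\maketitle

\paragraph*{Introduction.}

The marginals of a Markov random field can rarely be computed exactly, and
deterministic approximations differ mainly in how they treat the cycles of
the interaction graph. Belief Propagation (BP) ignores them. The Cluster
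Variational Method (CVM) accounts for those that fit inside chosen regions
\cite{kikuchi,yedidia}, and has recently been implemented for regions of more
than twenty spins \cite{votyakov}. The Loop Corrected Bethe approximation
(LCB) estimates the correlations in a cavity graph \cite{montanari}.
Expectation Propagation and adaptive TAP carry correlations around all cycles
by means of a Gaussian distribution \cite{minka,opper}.

A standard test for these schemes is the critical inverse temperature
$\beta_c$ of the Ising model on $\mathbb{Z}^d$. Fisher and Gaunt derived a
formal series for $(2d\beta_c)^{-1}$ in powers of $1/d$ \cite{fisher}, which
Butera and Pernici carried to twelfth order \cite{butera}. BP reproduces it
through order $d^{-1}$, and LCB and plaquette CVM through order $d^{-2}$
\cite{montanari,dominguez}. Braunstein, Catania and Dall'Asta \cite{bcd}
introduced Density Consistency (DC), a Gaussian scheme which they proved to be
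exact on acyclic graphs. Its critical point agrees with the series through
order $d^{-4}$ and disagrees at order $d^{-5}$. To our knowledge, no
self-consistent inference scheme has since been shown to do better.

Those authors suggested including short loops explicitly, and tested
plaquettes without common bonds in two dimensions. Combining overlapping
clusters with a global propagator is an established idea. It appears in the
nested cluster schemes for lattice fermions \cite{schiller,biroli}, in the
expansion of Cocco and Monasson around a Gaussian reference entropy
\cite{cocco}, and in the CVM with linear response constraints of Raymond and
Ricci-Tersenghi \cite{raymond}. For pairs of spins it gives the
Sessak--Monasson formula \cite{sessak}, whose connection with DC is described
in \cite{bcdm}. In this work we apply the same construction to DC. Our
contribution is a rigorous determination of its accuracy: we show that any
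order in $1/d$ can be attained, and for box-shaped regions we compute the
leading error exactly.

\paragraph*{The Model.}

We consider spins $x_1,\dots,x_n\in\{-1,1\}$ with distribution
\begin{equation}
p(\bx)\propto\prod_a\psi_a(\bx_a),
\end{equation}
where each factor $\psi_a$ is strictly positive and depends on a nonempty set
$\partial a$ of variables. We choose \emph{basic regions}: sets of variables,
none contained in another, such that every variable and every $\partial a$
lies in at least one of them. The family $\cR$ of \emph{regions} consists of
the basic regions and all their nonempty intersections. A nonempty set is
\emph{covered} if it lies in a region. As in CVM, the counting numbers
$\kappa_R$ are defined by imposing
\begin{equation}
\sum_{R\supseteq X}\kappa_R=1\label{eq:count}
\end{equation}
for all $X\in\cR$. This identity then holds for every covered $X$, since such
a set lies in a smallest region. We write
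$\psi_R=\prod_{\partial a\subseteq R}\psi_a$.

\paragraph*{Density Consistency on regions.}

To each region we attach the exponential $\phi_R$ of a polynomial of degree
at most two in $\bx_R$, and we set
\begin{equation}
g(\bx)\propto\prod_R\phi_R(\bx_R)^{\kappa_R}\quad(\bx\in\mathbb{R}^n),\qquad
g^{(R)}(\bx_R)\propto g(\bx_R)\frac{\psi_R(\bx_R)}{\phi_R(\bx_R)}
\quad(\bx_R\in\{-1,1\}^R).\label{eq:tilted}
\end{equation}
Here $g$ must be a nondegenerate Gaussian, with mean $\mu$, covariance
$\Sigma$ and marginal densities $g(\bx_R)$. For every region $R$ and all
distinct $i,j\in R$ we impose the matching conditions of \cite{bcd},
\begin{equation}
\mu_i=\av{x_i}_{g^{(R)}},\qquad
\Sigma_{ii}=\frac{\mu_i}{\atanh\mu_i},\qquad
\frac{\Sigma_{ij}}{\sqrt{\Sigma_{ii}\Sigma_{jj}}}
=\operatorname{corr}_{g^{(R)}}(x_i,x_j).\label{eq:DC}
\end{equation}
The first two also apply to regions with one variable, the second reads
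$\Sigma_{ii}=1$ at $\mu_i=0$, and $\operatorname{corr}$ is the Pearson
coefficient. Evaluating these equations takes one matrix inversion and a sum
over $2^{|R|}$ configurations per region. For connected basic regions of
bounded size in a graph of bounded degree the cost is $O(n^3)$, as for the
original scheme.

For a pairwise model, taking the bonds as basic regions gives back the
original scheme (Appendix~\ref{app:original}). More generally, \eqref{eq:DC}
yields exact marginals whenever the basic regions form a junction tree with
overlaps of at most two spins (Theorem~\ref{thm:tree} in
Appendix~\ref{app:tree}).

\paragraph*{Homogeneous Ising model.}

Take the nearest-neighbor ferromagnet on $\mathbb{Z}^d$ with unit couplings
and no field. For $\beta<\beta_c$ let $G(u)=\av{x_0x_u}$ and
$\chi=\sum_uG(u)$. We study two choices of basic regions:
\begin{itemize}
\item \emph{$h$-boxes} ($h\ge1$): all products of $d$ integer intervals whose
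lengths add up to $h$. These are the bonds for $h=1$, and the plaquettes and
straight three-site segments for $h=2$.
\item \emph{$k$-clusters} ($k\ge2$): all connected sets of $k$ sites.
\end{itemize}

In the paramagnetic case
$\phi_R=\exp(-\frac12\bx_R^T\Lambda^R\bx_R)$, and the matrices $\Lambda^R$
can be eliminated. Let $J(C)$ denote the couplings of the zero-field pairwise
model on a finite set $V$ whose correlation matrix is $C$, and define
\begin{equation}
\Pi^V_{ij}(C)=J_{ij}(C)+(C^{-1})_{ij}\qquad(i\ne j).\label{eq:Pi}
\end{equation}
The couplings of $g^{(R)}$ are
$\beta\mathbf{1}_{i\sim j}+\Lambda^R_{ij}-(\Sigma_R^{-1})_{ij}$, where
$\Sigma_R$ is the restriction of $\Sigma$ to $R$. Hence \eqref{eq:DC} says
that $\Sigma_{ii}=1$ and
$\Lambda^R_{ij}=-\beta\mathbf{1}_{i\sim j}+\Pi^R_{ij}(\Sigma_R)$. Put
$b=2d\beta$, and let $P(u)$ equal $1/(2d)$ on the neighbors of the origin and
zero elsewhere. By \eqref{eq:count}, the translation invariant equations for
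$\Sigma$ and for the precision $K=\sum_R\kappa_R\Lambda^R$ are
\begin{equation}
\Sigma(0)=1,\qquad\hat K\ge0,\qquad\hat\Sigma=1/\hat K,\qquad
K(u)=-bP(u)+\Pi[\Sigma](u)\quad(u\ne0).\label{eq:lattice}
\end{equation}
Hats denote Fourier transforms,
$\Pi[\Sigma](u)=\sum_{R\ni0,u}\kappa_R\Pi^R_{0u}(\Sigma_R)$ for $u\neq0$,
and $\Pi[\Sigma](0)=0$. We call a solution \emph{regular} if it is invariant
under permutations and reflections of the coordinates and
$\sum_u\Sigma(u)^2\le4$. Its inverse susceptibility is
$\chi_\cR^{-1}=\hat K(0)$.

Let $\Theta_t$ be the number of unordered triples of shortest paths between
two given opposite corners of $\{0,1\}^t$, no two of which share an interior
vertex.

\begin{thm}\label{thm:main}
Fix one of the two families. Let $\omega=2h+2$ for $h$-boxes and
$\omega=\lceil4k/3\rceil+1$ for $k$-clusters. For all sufficiently large $d$
the following hold, with constants depending only on $h$ or $k$.
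\begin{enumerate}
\item[(a)] There is $\beta_\cR>0$ such that, for $\beta\ge0$,
Eq.~\eqref{eq:lattice} has a regular solution if and only if
$\beta\le\beta_\cR$. The regular solution is unique, and $\chi_\cR^{-1}$
vanishes exactly at $\beta_\cR$.
\item[(b)] We have $\beta_\cR/\beta_c=1+O(d^{-\omega})$. Uniformly in
$0\le\beta<\min(\beta_c,\beta_\cR)$,
\[
|\chi_\cR^{-1}-\chi^{-1}|=O(d^{-\omega}),\qquad
\sup_u|\Sigma(u)-G(u)|=O(d^{-\omega-1}).
\]
\item[(c)] For $h$-boxes,
\begin{equation}
\frac{\beta_\cR}{\beta_c}
=1+\frac{4\,\Theta_{h+1}}{(h+1)!\,(2d)^{2h+2}}+O(d^{-2h-3}).\label{eq:sharp}
\end{equation}
\end{enumerate}
\end{thm}

The proof is in Appendix~\ref{app:lattice}. For $h=1$, $\beta_\cR$ is the
point called $\beta_p$ in \cite{bcd}. A square has only two shortest paths
between opposite corners, so $\Theta_2=0$. Thus \eqref{eq:sharp} explains the
agreement through order $d^{-4}$ found there, and proves it for the true
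critical point. For $t\ge3$ we have $\Theta_t>0$. The exponent $2h+2$ is
therefore sharp for every $h\ge2$, and $\beta_\cR$ is then a strict upper
bound on $\beta_c$ for large $d$. From $\Theta_3=2$ and $\Theta_4=256$ we
obtain
\[
\frac{\beta_\cR}{\beta_c}=1+\frac1{48\,d^6}+O(d^{-7})\quad(h=2),\qquad
\frac{\beta_\cR}{\beta_c}=1+\frac1{6\,d^8}+O(d^{-9})\quad(h=3).
\]
Table~\ref{tab:orders} compares the schemes.

\begin{table}[h]
\begin{tabular}{lcc}
Scheme & Spins in the largest region & $(2d\beta_c)^{-1}$ exact through\\
\hline
BP & 2 & $d^{-1}$\\
LCB \cite{montanari} & -- & $d^{-2}$\\
Plaquette CVM \cite{dominguez} & 4 & $d^{-2}$\\
DC \cite{bcd} & 2 & $d^{-4}$\\
\hline
DC on $2$-boxes & 4 & $d^{-5}$\\
DC on $4$-clusters & 4 & at least $d^{-6}$\\
DC on $3$-boxes & 8 & $d^{-7}$\\
DC on $h$-boxes, $h\ge2$ & $2^h$ & $d^{-2h-1}$\\
DC on $k$-clusters & $k$ & at least $d^{-\lceil4k/3\rceil}$
\end{tabular}
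\caption{\label{tab:orders}Accuracy of the critical point on the hypercubic
lattice. The last five rows follow from Theorem~\ref{thm:main}.}
\end{table}

\paragraph*{Discussion.}

The accuracy of DC comes from a cancellation. The Ising and Gaussian
entropies respond identically, through third order, to weak correlations
between two groups of spins. Every correction to the Gaussian precision must
therefore send at least three correlation lines across each lattice
hyperplane that splits it. Three lines cost $d^{-3}$, while the choice of a
direction gains only $d$. Each unit of box size thus gains two orders in
$1/d$. By comparison, passing from bonds to plaquettes in CVM gains one.

Theorem~\ref{thm:main} is asymptotic. The dimension from which it applies
depends on the regions and has not been estimated, so it makes no prediction
for $d=3$. We have not treated the magnetized solution on the lattice, nor
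the convergence of iterative updates on general graphs. It also remains open
whether $\beta_\cR$ tends to $\beta_c$ as the regions grow at fixed $d$.

\appendix

\section{General properties of the scheme}

\subsection{Relation with the original scheme}\label{app:original}

Suppose that the basic regions are the sets $\partial a$, that each has at
least two variables, and that any two share at most one. The other regions
are single variables, with $\psi_{\{i\}}=1$. By \eqref{eq:DC}, the normalized
restrictions to $\{-1,1\}$ of $g(x_i)$ and of $g(x_i)/\phi_{\{i\}}(x_i)$ both
have mean $\mu_i$. Hence $\phi_{\{i\}}$ is constant on $\{-1,1\}$. Its
contribution to $g$ can be absorbed into any $\phi_{\partial a}$ with
$i\in\partial a$ without changing the distributions \eqref{eq:tilted}. The
remaining equations are those of \cite{bcd}.

\subsection{Exactness on junction trees}\label{app:tree}

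The basic regions form a \emph{junction tree} if they are the nodes of a tree
in which the regions containing any given variable form a subtree. The
intersections of adjacent regions are the \emph{separators}.

\begin{thm}\label{thm:tree}
Suppose that the basic regions form a junction tree whose separators have at
most two variables. Then \eqref{eq:DC} has a solution, and every solution
satisfies $g^{(R)}(\bx_R)=p(\bx_R)$ for all $R\in\cR$. If all $\psi_a$ are
even under $\bx\to-\bx$ and the $\phi_R$ are required to be even, separators
of three variables are allowed.
\end{thm}

\begin{proof}
The nodes containing a covered set form a subtree, which has one more node
than edges. By \eqref{eq:count}, a product $\prod_Rf_R^{\kappa_R}$ is
therefore the product over nodes divided by the product over nonempty
separators. We use two standard facts about junction trees \cite{lauritzen}.
A positive density that factorizes over the nodes equals this product of its
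marginals. Conversely, positive densities on the nodes that agree on the
separators are the marginals of their product.

At a solution, the first fact gives $g=\prod_Rg(\bx_R)^{\kappa_R}$, so
\[
\prod_R\big(g^{(R)}\big)^{\kappa_R}\propto\prod_R\psi_R^{\kappa_R}
=\prod_a\psi_a .
\]
By \eqref{eq:DC}, the $g^{(R)}$ have the same first and second moments
wherever they overlap, and these moments determine the law of two spins.
Every region that is not basic lies in a separator. The $g^{(R)}$ are thus
consistent, and by the second fact they are the marginals of $p$.

For existence, put on each node the Gaussian prescribed by \eqref{eq:DC} with
$p$ in place of $g^{(R)}$. These Gaussians are nondegenerate because $p>0$.
They agree on separators, so they are the marginals of a Gaussian
$g=\prod_Rg(\bx_R)^{\kappa_R}$. For a node $R$, summing out the branches at
$R$ shows that $p(\bx_R)/\psi_R$ is a product of functions of separators.
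Hence $p(\bx_R)/\psi_R=e^{y_R}$ for a multilinear polynomial $y_R$ of degree
at most two. The same holds for the other regions, which have at most two
variables. The multilinear polynomial $\sum_R\kappa_Ry_R$ is constant on
$\{-1,1\}^n$, hence on $\mathbb{R}^n$. So $\phi_R=g(\bx_R)e^{-y_R}$ is a
solution.

In the even case the argument is the same, because every even function of
three spins is a polynomial of degree at most two.
\end{proof}

Separators of one variable give the exactness on acyclic factor graphs proved
in \cite{bcd}. Regions of three spins handle pairwise models of treewidth two
with arbitrary fields, and regions of four spins handle treewidth three at
zero field.

\subsection{Diagrams}

On a finite set $V$, the map from zero-field pair couplings to correlations
is injective, by strict convexity of the log-partition function. Its Jacobian
at zero is the identity. Hence $\Pi^V_{ij}$ is analytic near $C=I$:
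\[
\Pi^V_{ij}(C)=\sum_\gamma\alpha(\gamma)\prod_{vv'\in\gamma}C_{vv'} .
\]
The sum is over loopless multigraphs $\gamma$ with roots $i,j$. We call
$\gamma$ a \emph{diagram} if $\alpha(\gamma)\ne0$, and we call its edges
\emph{lines}. Its vertex set $X(\gamma)$ consists of the roots and the
endpoints of the lines. For two spins with correlation $c$,
\begin{equation}
\Pi^V_{ij}=\atanh c-\frac c{1-c^2}=-\frac23c^3+O(c^5).\label{eq:pair}
\end{equation}
The next lemma is a form of the two-particle irreducibility of the second
Legendre transform \cite{dedominicis}. We include a direct proof.

\begin{lem}\label{lem:cut}
The coefficient $\alpha(\gamma)$ depends only on the rooted isomorphism class
of $\gamma$, and not on $V$. Adding the edge $ij$ to a diagram gives a
$4$-edge-connected multigraph on $X(\gamma)$.
\end{lem}

\begin{proof}
Let $S_V(C)$ be the entropy of the model with couplings $J(C)$, and put
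$\Phi_V=S_V-|V|\log2-\frac12\log\det C$. Then
$\partial\Phi_V/\partial C_{ij}=-\Pi^V_{ij}$. Split $V$ into $V_1$ and $V_2$,
and consider
\[
C(s)=\begin{pmatrix}C_1&sY\\ sY^T&C_2\end{pmatrix}.
\]
At $s=0$ the two parts are independent, so
$\Phi_V=\Phi_{V_1}(C_1)+\Phi_{V_2}(C_2)$. This shows that the coefficients do
not depend on $V$, and that every monomial of $\Phi_V$ is a connected
multigraph. Invariance under relabeling is clear.

To first order, a block $J_\times$ of couplings between the parts produces
the correlations $C_1J_\times C_2$. Hence
$J_\times=sC_1^{-1}YC_2^{-1}+O(s^2)$. The corresponding block of $C(s)^{-1}$
is $-sC_1^{-1}YC_2^{-1}+O(s^2)$. These cancel in \eqref{eq:Pi}, so
$d\Phi_V/ds=O(s^2)$. Flipping the spins of $V_2$ shows that $\Phi_V$ is even
in $s$. Therefore $\Phi_V(C(s))-\Phi_V(C(0))=O(s^4)$ for all $Y$ and all
$C_1,C_2$ near the identity, and no monomial has one, two or three edges
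between $V_1$ and $V_2$.
\end{proof}

We also need a simple instance of the relation between separators and inverse
covariances of discrete models \cite{loh}.

\begin{lem}\label{lem:sep}
If a set $S$ of at most two vertices separates $i$ from $j$ in a finite
zero-field pairwise model, then $(C^{-1})_{ij}=0$.
\end{lem}

\begin{proof}
The conditional mean of any spin given $\bx_S$ is an odd function of at most
two spins, so it is linear. The Schur complement of $C_{SS}$ in $C$ is
therefore the covariance matrix of the residuals
$x_v-\mathbb{E}[x_v\mid\bx_S]$, $v\notin S$. By conditional independence it
is block diagonal, with $i$ and $j$ in different blocks. Its inverse is the
restriction of $C^{-1}$ to the complement of $S$.
\end{proof}

\section{Homogeneous Ising Model}\label{app:lattice}

Throughout, $d$ is large and $\eps=d^{-1/2}$. Constants may depend on the
family of regions and on fixed orders of expansion, but not on $d$ or $b$.
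Regions have a bounded number of sites and $\ell^1$-diameter at most a
constant $\rho$. We write $|u|$ for the $\ell^1$ norm of a site, $*$ for
convolution and $\delta$ for its unit. A kernel is \emph{symmetric} if it is
invariant under permutations and reflections of the coordinates. Norms of
kernels are $\ell^p$ norms, and norms of Fourier transforms refer to the
uniform probability measure on $[-\pi,\pi]^d$.

The function $\hat P(\theta)=d^{-1}\sum_j\cos\theta_j$ is an average of
independent, bounded, centered variables. For each fixed $1\le p<\infty$,
\begin{equation}
\|\hat P\|_p=O(\eps),\qquad\|(1-\hat P)^{-1}\|_p=O(1).\label{eq:rw}
\end{equation}
The first bound follows from Hoeffding's inequality. The second norm is
finite for $d>2p$, and it is nonincreasing in $d$ by Jensen's inequality.

A set of sites \emph{uses} a direction if that coordinate is not constant on
it. For a diagram on $\mathbb{Z}^d$, let $\nu$ be the number of directions
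used by $X(\gamma)$. Let $w$ be the number of hyperplanes
$\{u_j=m+\frac12\}$, $m\in\mathbb{Z}$, that split $X(\gamma)$, and let
$L=\sum_{vv'\in\gamma}|v-v'|$ be its length. By Lemma~\ref{lem:cut}, each of
these hyperplanes is crossed by at least three lines, and by at least four
unless it separates the roots. Hence
\begin{equation}
L\ge3w\ge3\nu.\label{eq:three}
\end{equation}
There are $O(d^\nu)$ sets of bounded size and diameter that contain the
origin and use $\nu$ directions. By \eqref{eq:count}, when all $\Sigma_R$ are
near the identity,
\begin{equation}
\Pi[\Sigma](u)=\sum_{\gamma:\,X(\gamma)\text{ covered}}
\alpha(\gamma)\prod_{vv'\in\gamma}\Sigma(v-v')\qquad(u\ne0),
\label{eq:covered}
\end{equation}
where the diagrams have roots $0,u$.

\subsection{Solution of the DC equations}\label{app:solution}

\begin{lem}\label{lem:lip}
Fix $B$. Let $\Sigma,\Sigma'$ be complex symmetric kernels, equal to $1$ at
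the origin and within $\ell^2$-distance $\eta\le B$ of $\delta$. For large
$d$ the series \eqref{eq:covered} converges absolutely and uniformly over
such kernels, and
\[
\|\Pi[\Sigma]-\Pi[\Sigma']\|_1\le C_B\,\eta^2\eps\,\|\Sigma-\Sigma'\|_2 .
\]
In particular, since $\Pi[\delta]=0$, we have $\|\Pi[\Sigma]\|_1=O(\eps)$.
\end{lem}

\begin{proof}
A site $u$ with $j\le\rho$ nonzero coordinates has at least $\binom dj$
images under the symmetries. So $|f(u)|\le C\eps^j\|f\|_2$ for symmetric $f$.
A diagram has $\ell\ge3$ lines. Each line uses at least one direction, and
each of its $\nu$ directions is used by at least three lines. The two
products in \eqref{eq:covered} thus differ by at most
$\ell C^\ell\eta^{\ell-1}\eps^{\max(\ell,3\nu)}\|\Sigma-\Sigma'\|_2$.
By analyticity, the sum of $|\alpha(\gamma)|$ over diagrams with $\ell$ lines
and a given covered vertex set is at most $C^\ell$. Summing over $\ell$ gives
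$C_B\eta^2\eps^{3\nu}\|\Sigma-\Sigma'\|_2$ for each vertex set. There are
$O(\eps^{-2\nu})$ such sets for each $1\le\nu\le\rho$, which proves the
lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(a)]
Let $\mathcal B$ be the set of real symmetric kernels $U$ with
$\|U-\delta\|_2\le\frac12$. For $U\in\mathcal B$ and $r\in[0,1]$ put
\[
\lambda=U(0),\qquad\Sigma=U/\lambda,\qquad\pi=\Pi[\Sigma],\qquad
W=\frac{\pi-\hat\pi(0)\delta}{\lambda},\qquad Q=\delta-rP+W .
\]
By Lemma~\ref{lem:lip}, $\|W\|_1=O(\eps)$, and $U\mapsto W$ is
$O(\eps)$-Lipschitz from $\ell^2$ to $\ell^1$. Averaging the inequality
$1-\cos(\theta\cdot u)\le|u|\sum_j|u_j|(1-\cos\theta_j)$ over the symmetries
gives $|\hat W|\le\rho^2\|W\|_1(1-\hat P)$. Since
$1-r\hat P\ge\frac12(1-\hat P)$, it follows that
$\hat Q\ge\frac14(1-\hat P)$.

Let $\mathcal F_r(U)$ be the kernel with Fourier transform $1/\hat Q$. By
\eqref{eq:rw} and H\"older's inequality,
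\begin{align}
\|\mathcal F_r(U)-\delta\|_2
&\le\|r\hat P-\hat W\|_4\,\|1/\hat Q\|_4=O(\eps),\label{eq:into}\\
\|\mathcal F_r(U)-\mathcal F_{r'}(U')\|_2
&\le\|\hat Q-\hat Q'\|_4\,\|1/(\hat Q\hat Q')\|_4
\le C\eps\big(|r-r'|+\|U-U'\|_2\big).\nonumber
\end{align}
So $\mathcal F_r$ has a unique fixed point $U_r\in\mathcal B$, and $U_r$ is
$O(\eps)$-Lipschitz in $r$. At this fixed point, $\Sigma$ and $K=\lambda Q$
form a regular solution with $b=rU_r(0)$ and $\hat K(0)=\lambda(1-r)$. The
function $r\mapsto rU_r(0)$ is continuous and strictly increasing. It maps
$[0,1]$ onto an interval $[0,b_\cR]$ with $b_\cR=1+O(\eps)$, and we set
$\beta_\cR=b_\cR/(2d)$.

Conversely, take a regular solution with $b\ge0$. Put $\pi=\Pi[\Sigma]$ and
define $\lambda$ by $K=\lambda\delta-bP+\pi-\hat\pi(0)\delta$. Then
$\|\pi\|_1=O(\eps)$, and $\hat K(0)\ge0$ gives $b\le\lambda$. Since
$\Sigma(u)=O(\eps)$ for $u\ne0$, the identity $(K*\Sigma)(0)=1$ gives
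$\lambda=1+O(\eps)$. The estimate \eqref{eq:into} now applies with
$r=b/\lambda$ and shows that $\lambda\Sigma\in\mathcal B$. Hence
$\lambda\Sigma=U_r$.
\end{proof}

The proof also gives, uniformly in $0\le b\le b_\cR$,
\begin{equation}
\|\Sigma-\delta\|_2=O(\eps),\qquad\|\hat\Sigma\|_4=O(1).\label{eq:apriori}
\end{equation}

\subsection{High-temperature coefficients of the exact model}

Write $x_A=\prod_{v\in A}x_v$ and $b_c=2d\beta_c$. We use the following
classical results, valid for $0\le b<b_c$.
\begin{enumerate}
\item[(I1)] The Gibbs state is unique and $\chi$ is finite. Moreover
$\chi\to\infty$ as $b\uparrow b_c$ \cite{abf,simon}.
\item[(I2)] The correlations $\av{x_A}$ are nonnegative and nondecreasing in
$b$ \cite{griffiths}.
\item[(I3)] $G(u)\le b\,(P*G)(u)$ for $u\ne0$ \cite{simon}.
\item[(I4)] $0\le\hat G\le[b(1-\hat P)]^{-1}$ \cite{fss}.
\item[(I5)] $\av{x_Ax_u}\le\sum_{v\in A}G(u-v)\av{x_{A\setminus v}}$ for
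$|A|$ odd and any site $u$ \cite{newman}.
\end{enumerate}
By (I3), $\chi\le1+b\chi$, so $b_c\ge1$. Integrating (I4) gives
$b_c\le1+O(\eps)<\frac54$.

The conditional mean of $x_z$ given all other spins is
\[
T_z=\tanh\Big(\beta\sum_{v\sim z}x_v\Big)
=\sum_{n\text{ odd}}\tau_nb^n\,\mathbf{E}[x_{v_1}\cdots x_{v_n}].
\]
Here $\mathbf{E}$ averages over independent uniform neighbors
$v_1,\dots,v_n$ of $z$, and $\sum_n|\tau_n|y^n=\tan y$ for $0\le y<\pi/2$.
For a nonempty finite set $A$ and a chosen site $z\in A$, define
\[
(\cT f)(A)=\sum_{n\text{ odd}}\tau_nb^n\,\mathbf{E}f(A'),\qquad
A'=(A\setminus z)\,\triangle\,\{v_1\}\,\triangle\cdots\triangle\,\{v_n\}.
\]
Let $f(A)=\av{x_A}$ for $|A|$ even. For $|A|$ odd, let $s(A)$ be the kernel
$u\mapsto\av{x_Ax_u}$. Replacing $x_z$ by its conditional mean gives the
Callen identities \cite{callen}
\begin{equation}
f(A)=(\cT f)(A)\quad(A\neq\emptyset),\qquad
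s(A)=(\cT s)(A)+Z(A)\,\delta_z,\qquad
Z(A)=\av{x_{A\setminus z}}-\av{x_AT_z},\label{eq:callen}
\end{equation}
where $\delta_z$ is the indicator of $z$. They hold for any choice of $z$.

For complex $|b|\le\frac1{10}$ we have $\sum_nn|\tau_n||b|^n<\frac19$. Since
$|A'|\le n|A|$, the operator $\cT$ then has norm less than $\frac19$, both for
the supremum norm and for the norm $\sup_A\|s(A)\|_1/|A|$ on odd sets. The
latter norm of $s$ is finite for $0\le b<b_c$, by (I5). Iterating
\eqref{eq:callen} with $f(\emptyset)=1$ therefore continues $f$ and $s$
analytically to this disc. There $|f|\le1$, $|Z|\le\frac{10}9$ and
$\|s(A)\|_1\le\frac54|A|$, so $G=s(\{0\})$ satisfies
$\|G-\delta\|_1\le\frac14$. Its convolution inverse is thus analytic and
bounded in $\ell^1$ on the same disc. We write
\[
G=\sum_nb^nG_n,\qquad G^{-1}=\sum_nb^nK_n,\qquad
\chi^{-1}=\sum_nb^n\hat K_n(0),
\]
where $K_0=\delta$ and $K_1=-P$. Each coefficient involves finitely many
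iterations of \eqref{eq:callen}, so it can be computed in a large finite box.

Give each bond its own coupling. Then $(2d)^nG_n(u)$ and $(2d)^nK_n(u)$ are
sums of Taylor coefficients indexed by multigraphs $\Gamma$ of $n$ lattice
bonds. The coefficient of $\Gamma$ can be computed with all couplings outside
$\Gamma$ set to zero, so it is bounded in terms of $n$. For $n\ge1$ it
vanishes unless $\Gamma$ is connected and contains $0$ and $u$. Flipping
single spins shows that the set of vertices of odd degree must be
$\{0\}\triangle\{u\}$.

Such a $\Gamma$ is a path from $0$ to $u$ together with cycles. Hence $n-|u|$
is even and nonnegative, and $\Gamma$ uses at most $(n-|u|)/2$ directions $j$
with $u_j=0$. There are $O(d^{(n-|u|)/2})$ such multigraphs. Therefore, for
each fixed $n$,
\begin{equation}
|G_n(u)|+|K_n(u)|=O(\eps^{n+|u|}),\qquad
\|G_n\|_1+\|K_n\|_1=O(1),\qquad
\|G_n\|_2+\|K_n\|_2=O(\eps^n).\label{eq:coef}
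\end{equation}

Applying \eqref{eq:Pi} in a large box gives the identity of formal power
series
\begin{equation}
G^{-1}(u)=-bP(u)+\sum_\gamma\alpha(\gamma)\prod_{vv'\in\gamma}G(v-v')
\qquad(u\ne0),\label{eq:dyson}
\end{equation}
where the sum is now over \emph{all} diagrams with roots $0,u$. A diagram
contributes at order $b^n$ only if $n-L$ is even and nonnegative, so each
order is a finite sum. By \eqref{eq:three}, $K_n$ is supported on
$|u|\le n/3$ when $n\ge2$. On its support $n-|u|\ge2$, and \eqref{eq:coef}
gives
\begin{equation}
\|K_n\|_1=O(1/d)\qquad(n\ge2).\label{eq:Kn}
\end{equation}

\subsection{The omitted diagrams}

For $u\ne0$, let $E_n(u)$ be the coefficient of $b^n$ in the part of the sum
\eqref{eq:dyson} for which $X(\gamma)$ is not covered. Put $E_n(0)=0$.

\begin{lem}\label{lem:omit}
For each fixed $n$, $\|E_n\|_1=O(d^{-\omega})$. For $h$-boxes, with $t=h+1$,
\[
\hat E_n(0)=-\mathbf{1}_{n=3t}\,\frac{4\Theta_t}{t!\,(2d)^{2t}}
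+O(d^{-2t-1}).
\]
\end{lem}

\begin{proof}
By \eqref{eq:coef}, a diagram contributes $O(\eps^{n+L})$ at order $b^n$. The
diagrams with given $L$ and $\nu$ therefore contribute $O(d^{-\xi})$ to
$\|E_n\|_1$, where
\[
\xi=\tfrac12(n+L)-\nu\ \ge\ L-\nu
\]
is an integer.

We first describe the diagrams with $L=3\nu$. Equality holds throughout
\eqref{eq:three}, so every splitting hyperplane separates the roots. Thus $u$
has $\nu$ coordinates $\pm1$ and the others are zero. By Lemma~\ref{lem:cut}
and Menger's theorem, $\gamma$ contains three line-disjoint paths from $0$ to
$u$. Each has length at least $\nu$. So each has length exactly $\nu$ and is
monotone in every coordinate, and together they exhaust $\gamma$.

\emph{Clusters.} Let $X(\gamma)$ be uncovered. A spanning tree of $\gamma$ of
total length $l$ gives a connected set of at most $l+1$ sites containing
$X(\gamma)$, so $l\ge k$. By the Nash-Williams--Tutte theorem \cite{nwt}, a
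multigraph has two edge-disjoint spanning trees if every partition of its
vertices into $p$ parts has at least $2(p-1)$ crossing edges. A
$4$-edge-connected multigraph has at least $2p$ crossing edges when $p\ge2$.
By Lemma~\ref{lem:cut}, the condition therefore holds for $\gamma$ with any
one line removed, and so $L\ge2k+1$. If $L>3\nu$, then
\[
L-\nu\ge\frac{2L+1}3\ge\frac{4k}3+1 .
\]
If $L=3\nu$, each vertex other than a root has degree at least four, so it
lies on at least two of the three monotone paths. Any two vertices then lie
on a common monotone path. Hence $X(\gamma)$ is a chain in the cube spanned
by $0$ and $u$, and it lies on one shortest lattice path. Since it is
uncovered, $\nu\ge k$, and $L-\nu\ge2k\ge4k/3+1$. In both cases
$\xi\ge\omega$.

\emph{Boxes.} The set $X(\gamma)$ is uncovered exactly when $w\ge t$. Then
$\xi\ge L-\nu\ge2w\ge2t$, with equality only if $n=L=3t$ and $\nu=t$. In that
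case $u$ is one of the $2^t\binom dt$ sites with $t$ coordinates $\pm1$ and
the others zero. All diagrams with roots $0,u$ are uncovered for such $u$, so
$E_{3t}(u)=K_{3t}(u)$. It remains to prove that
\begin{equation}
K_{3t}(u)=-4\Theta_t\,(2d)^{-3t}.\label{eq:theta}
\end{equation}

Use \eqref{eq:dyson} with a separate coupling on each bond. Every diagram
contributing to $K_{3t}(u)$ has $L=3\nu=3t$. Each of its lines is taken at
lowest order, where it is the sum over shortest lattice paths with
coefficient one. Every multigraph $\Gamma$ that occurs is thus a sum of three
shortest paths from $0$ to $u$. There are two cases.

If two of the paths share an interior site $v$, then $\Gamma$ has at most two
sites at distance $|v|$ from the origin. These sites separate $0$ from $u$ in
$\Gamma$, so the coefficient of $\Gamma$ is zero by Lemma~\ref{lem:sep}.

Otherwise $\Gamma$ is one of the $\Theta_t$ triples of internally disjoint
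paths. Its interior sites have degree two, so none of them can be a vertex of
the diagram. The diagram is then the triple line between the roots, with
$\alpha=-\frac23$ by \eqref{eq:pair}. The paths can be assigned to its lines
in $3!$ ways, so the coefficient of $\Gamma$ is $-4$. This proves
\eqref{eq:theta}.
\end{proof}

\subsubsection*{Computation of $\Theta_t$}

A shortest path across $\{0,1\}^t$ is an ordering of the $t$ directions.
Distinct cyclic shifts of an ordering give internally disjoint paths, so
$\Theta_t>0$ for $t\ge3$. For $t=3$, a triple is a perfect matching of the
hexagon formed by the six interior vertices, so $\Theta_3=2$.

For $t=4$ there are four choices for the set of first steps. Given these,
there are $24-18+6-1=11$ ways to choose distinct last steps, each different
from the first step of its path. There are then $2^3$ choices of second
steps. A given pair of paths meets at distance two in $8$ of these $88$
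cases, and the three such events are mutually exclusive. Hence
$\Theta_4=4(88-24)=256$.

\subsection{Validity of the series up to the critical point}

Write $G^N$, $K^N$ and $E^N$ for the sums over $n\le N$ of $b^nG_n$, $b^nK_n$
and $b^nE_n$. We now show that these polynomials describe the exact model on
the whole interval $[0,b_c)$. We argue by induction on the order of accuracy,
as van der Hofstad and Slade did for percolation \cite{hofstad}, using
\eqref{eq:callen} in place of their lace expansion.

\begin{lem}\label{lem:poly}
For every $M$ there is $N_0$ such that, for each fixed $N\ge N_0$ and
uniformly in $0\le b<b_c$,
\[
|\chi^{-1}-\hat K^N(0)|+\sup_u|G(u)-G^N(u)|=O(\eps^M).
\]
\end{lem}

\begin{proof}
\emph{Step 1: a priori bounds.} By (I4) and \eqref{eq:rw},
$\sup_u(P^{*M}*G)(u)=O(\eps^M)$ for $b\ge\frac12$. By (I2) the same holds for
smaller $b$. Iterating (I3) gives $G(u)=O(\eps^M)$ for $|u|\ge M$. Also
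\begin{equation}
\av{T_z^2}\le b^2(P*P*G)(0)=O(\eps^2).\label{eq:T2}
\end{equation}
Put $F(A)=\av{x_A}$ for $|A|$ even and $F(A)=\chi^{-1}\sum_u\av{x_Ax_u}$ for
$|A|$ odd. Then $F(A)=1$ when $|A|\le1$. By (I5),
$F(A)\le\sum_{v\in A}\av{x_{A\setminus v}}$ for $|A|$ odd, so
$0\le F(A)\le|A|+1$ for all $A$. For $M\ge1$, further use of (I5) gives
\begin{equation}
F(A)\le C_M|A|^{M+1}\eps^M\label{eq:small}
\end{equation}
in two situations: when $|A|\ge2M$, and when $|A|\ge2$ and all distances
between distinct sites of $A$ are at least $M$. For nonempty $A$,
Eq.~\eqref{eq:callen} becomes
\begin{equation}
F(A)=(\cT F)(A)+\mathbf{1}_{|A|\text{ odd}}\;\chi^{-1}Z(A).\label{eq:rec}
\end{equation}

\emph{Step 2: truncation.} Fix $|A|=p$ and let $n\ge4M+p$. The probability
that at least $M$ of $v_1,\dots,v_n$ repeat an earlier value is at most
$(n^2/2d)^M$. Otherwise at least $n-2M$ values occur exactly once, so
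$|A'|\ge2M$ and \eqref{eq:small} applies. Hence
$\mathbf{E}F(A')\le C_M(n+p)^{2M+1}\eps^M$. Since $b<\frac54<\frac\pi2$, the
terms with $n\ge4M+p$ contribute $O(\eps^M)$ to $(\cT F)(A)$. The same
argument truncates the expansion of $\av{x_AT_z}$.

\emph{Step 3: polynomial approximation.} Call a function of $b\in[0,b_c)$
\emph{$M$-approximable} if it is within $O(\eps^M)$ of a polynomial whose
degree and coefficients are bounded independently of $d$. The coefficients
themselves may depend on $d$. For functions indexed by a set $A$, the bounds
may depend on $A$ only through its size and the number of directions it uses.
This property is preserved by finite sums, products, and averages with
uniform bounds. Moreover, if one function is $M$-approximable and $O(\eps)$,
and another is $(M-1)$-approximable, then their product is $M$-approximable.

We prove by induction on $M$ that $\chi^{-1}$ and all $F(A)$ are
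$M$-approximable. For $M=0$ they are bounded, and the zero polynomial will
do. Assume the claim for $M-1$. We treat first the even sets, then the odd
sets, and finally $\chi^{-1}$. Sets with $|A|\le1$ are trivial. Let
\[
D(A)=\sum_{\{v,v'\}\subseteq A}\min(|v-v'|,M).
\]
Within each parity we use downward lexicographic induction on $(|A|,D(A))$,
for all numbers of directions at once. The sets to which \eqref{eq:small}
applies are approximated by zero, and this leaves finitely many values of
$(|A|,D(A))$.

For a remaining set $A$, choose $z\in A$ at distance less than $M$ from
another site of $A$, and use \eqref{eq:rec} truncated as in Step~2. Call a
choice of $v_1,\dots,v_n$ \emph{fresh} if the steps $v_i-z$ lie along $n$
distinct directions that $A$ does not use. The choices that are not fresh
have total probability $O(\eps^2)$, so their contribution is $M$-approximable
by the claim for $M-1$. For a fresh choice, either $n\ge3$ and $|A'|>|A|$, or
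$n=1$, $|A'|=|A|$ and $D(A')>D(A)$. In both cases $F(A')$ is $M$-approximable
by the inner induction. Thus $(\cT F)(A)$ is $M$-approximable, which settles
the even sets.

For odd $|A|\ge3$, the function $Z(A)$ is $M$-approximable by the even case
and Step~2. It is $O(\eps)$ by \eqref{eq:small} with $M=1$ and by
\eqref{eq:T2}, because $\av{x_AT_z}=\av{x_{A\setminus z}T_z^2}$. So
$\chi^{-1}Z(A)$ is $M$-approximable, which settles the odd sets. Finally,
\eqref{eq:rec} for $A=\{0\}$ reads
\[
\chi^{-1}=1-(\cT F)(\{0\})+\chi^{-1}\av{x_0T_0}.
\]
Here $\av{x_0T_0}=\av{T_0^2}$ is $M$-approximable and $O(\eps^2)$, so the
right side is $M$-approximable. This completes the induction.

\emph{Step 4: identification of the polynomials.} Let $y$ be $\chi^{-1}$, or
$G(u)$ with $|u|<M$. Let $Y$ be a polynomial from Step~3 with
$y-Y=O(\eps^{M+1})$ on $[0,b_c)$. The difference is analytic and bounded on
$|b|\le\frac1{10}$, uniformly in $d$. Fix $j\ge1$. On the interval
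$[0,\eps^{1/j}]$, the difference is within $O(\eps^{M+1})$ of its Taylor
polynomial of degree $j(M+1)$, so that polynomial is $O(\eps^{M+1})$ there.
Rescale the interval to $[0,1]$ and use the equivalence of norms on
polynomials of fixed degree. It follows that the $j$th Taylor coefficient of
$y-Y$ is $O(\eps^M)$. The same clearly holds for $j=0$.

For fixed $N\ge\deg Y$, the Taylor polynomial of $y$ of degree $N$ is
therefore within $O(\eps^M)$ of $Y$ on $[0,b_c)$, and hence of $y$. For
$|u|\ge M$, both $G(u)$ and $G^N(u)$ are $O(\eps^M)$, by Step~1 and
\eqref{eq:coef}.
\end{proof}

\subsection{Scaling of the error in the high dimensional limit}

\begin{proof}[Proof of Theorem~\ref{thm:main}(b) and (c)]
Put $\zeta=d^{-\omega-1}$. Fix $N\ge8(\omega+1)$ so large that
Lemma~\ref{lem:poly} holds with error $O(\zeta)$. Let $0\le b\le b_\cR<2$,
and let $(K,\Sigma)$ be the regular solution. We show that $(K^N,G^N)$ nearly
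solves the same equations, and then compare the two pairs.

By \eqref{eq:coef}, $\|G^N-\delta\|_2$ is bounded for complex
$|b|\le1/\eps$. By Lemma~\ref{lem:lip}, $\Pi[G^N]$ is analytic and bounded in
$\ell^1$ on that disc. By Cauchy's estimate, it is within $O(\eps^N)$ of its
Taylor polynomial of degree $N$ when $|b|\le2$. That polynomial is the
covered part of the sum in \eqref{eq:dyson} through order $N$. Hence, away
from the origin and with the error measured in $\ell^1$,
\begin{equation}
K^N=-bP+\Pi[G^N]+E^N+O(\zeta).\label{eq:near}
\end{equation}

Next, $e=K^N*G^N-\delta$ is the sum of the terms $b^{i+j}K_i*G_j$ with
$i,j\le N<i+j$. In each term one index exceeds $N/2$, so \eqref{eq:coef}
gives $\|e\|_1=O(1)$ and $\|e\|_2=O(\eps^{N/2})$. By \eqref{eq:apriori},
\[
\|\Sigma*e\|_2\le\|\hat\Sigma\|_4\|\hat e\|_4
\le C\|e\|_1^{1/2}\|e\|_2^{1/2}=O(d^{-N/8})=O(\zeta).
\]

Let $\Delta=K^N-K$, let $\Delta'=\Delta-\Delta(0)\delta$, and let
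$H=\Sigma*G^N$. Since $K*\Sigma=\delta$,
\begin{equation}
G^N-\Sigma=-H*\Delta+\Sigma*e.\label{eq:resolvent}
\end{equation}
By \eqref{eq:apriori} and \eqref{eq:coef}, $\|H-\delta\|_2=O(\eps)$. Every
nonzero site has at least $2d$ images under the symmetries, so
$H(0)=1+O(\eps)$ and $H(u)=O(1/d)$ for $u\ne0$. The left side of
\eqref{eq:resolvent} vanishes at the origin, which gives
\[
|\Delta(0)|\le Cd^{-1}\|\Delta'\|_1+C\zeta .
\]
Taking $\ell^2$ norms in \eqref{eq:resolvent} then gives
$\|G^N-\Sigma\|_2\le C\|\Delta'\|_1+C\zeta$. Subtract \eqref{eq:lattice} from
\eqref{eq:near} and apply Lemma~\ref{lem:lip} with $\eta=O(\eps)$:
\[
\|\Delta'-E^N\|_1\le C\eps^3\|G^N-\Sigma\|_2+C\zeta
\le C\eps^3\|\Delta'\|_1+C\zeta .
\]
By Lemma~\ref{lem:omit}, $\|E^N\|_1=O(d^{-\omega})$. We conclude that
\begin{equation}
\|\Delta'\|_1=O(d^{-\omega}),\qquad\Delta(0)=O(\zeta),\qquad
\hat K^N(0)-\chi_\cR^{-1}=\hat E^N(0)+O(\zeta).\label{eq:final}
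\end{equation}

By symmetry, $|\Delta(u)|\le\|\Delta'\|_1/(2d)=O(\zeta)$ for $u\neq0$. The
pointwise bounds on $H$ now give $\sup_u|(H*\Delta)(u)|=O(\zeta)$, so
$\sup_u|G^N(u)-\Sigma(u)|=O(\zeta)$ by \eqref{eq:resolvent}. Together with
\eqref{eq:final} and Lemma~\ref{lem:poly}, this proves the two uniform bounds
in (b).

To compare the critical points, regard $\hat K^N(0)$ as a polynomial $m(b)$.
By \eqref{eq:Kn}, on $[0,2]$,
\[
m(b)=1-b+O(1/d),\qquad m'(b)=-1+O(1/d).
\]
Letting $b\uparrow b_c$ in Lemma~\ref{lem:poly} and using (I1) gives
$m(b_c)=O(\zeta)$. At $b=b_\cR$ we have $\chi_\cR^{-1}=0$, so
\eqref{eq:final} gives $m(b_\cR)=\hat E^N(0)+O(\zeta)$. Thus both $b_c$ and
$b_\cR$ equal $1+O(1/d)$, and the mean value theorem yields
\[
\frac{\beta_\cR}{\beta_c}-1=\frac{b_\cR-b_c}{b_c}
=-\sum_{n\le N}\hat E_n(0)+O(d^{-\omega-1}).
\]
Lemma~\ref{lem:omit} now gives the remaining assertion of (b) and
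Eq.~\eqref{eq:sharp}.
\end{proof}

\end{document}
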